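# A Short Proof of the Guarantee for Local Higher-Order Graph Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motif-based approximate personalized PageRank (MAPPR) looks for a cluster of small motif conductance near a seed node. Yin, Benson, Leskovec, and Gleich showed that, for half of the seeds in a target set $T$, it returns a set of motif conductance $\tilde O(\min\{\sqrt{\phi_M(T)},\phi_M(T)/\sqrt\eta\})$, where $\eta$ is the inverse mixing time of $T$. Their proof is a reduction to earlier analyses of PageRank, which rest on the Lovász–Simonovits curve. Here we prove the theorem directly from the invariant of the push method. Both terms of the bound come from the same two tools: one application of the Cauchy–Schwarz inequality and one application of the maximum principle. The proof cites no earlier result and places no restriction on the size of $T$.

## 1 INTRODUCTION

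A local clustering method starts at a seed node and searches for a well-separated set nearby. A standard choice is to approximate a personalized PageRank vector and sweep over its entries [3]. Yin et al. [17] extended this approach to higher-order structure. Their MAPPR algorithm weights each pair of nodes by the number of motif instances containing it, and then runs PageRank on the weighted graph.

The main theorem about MAPPR [17, Theorem 4.3] bounds the motif conductance of the output. Its proof passes the work to Zhu, Lattanzi, and Mirrokni [18], who in turn build on Andersen, Chung, and Lang [3]. A reader who wants the whole argument therefore needs escape estimates for random walks, a transfer from exact to approximate PageRank, and two different analyses of the Lovász–Simonovits curve, one for each term of the bound.

**Present work: One equation and two tools.** We work only with the vector that the algorithm computes. This vector solves a Laplacian system exactly, and we use the system in two ways. Testing it against a clipped copy of its solution bounds a sweep cut (Lemma 4.2). Adding it over seeds and looking at the largest entry bounds the mass that leaves the target (Lemma 4.4). Each term of the guarantee follows from these two facts.

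The argument also settles a point that the reduction leaves implicit. The theorem claims the square-root term for a teleportation probability of order $\eta$, whereas the classical analysis sets this probability according to the conductance of the target. Our proof applies however small the teleportation probability is.

Yin et al. also prove that a graph with a large higher-order clustering coefficient has a neighborhood of small clique conductance [17, Theorem 4.4]. For completeness, we include a one-paragraph proof of that result, based on an idea from [16].

## 2 PRELIMINARIES

We write $v(S)=\sum_{i\in S}v_i$ for a vector $v$ and $\bar S=V\setminus S$. The indicator vector of node $u$ is $e_u$, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors or matrices are entrywise.

**Motif conductance.** Fix a motif $M$ on $k\ge2$ nodes in a possibly directed graph $G=(V,E)$. Let $\mathrm{cut}_M(S)$ count the instances of $M$ that meet both $S$ and $\bar S$. Let $\mathrm{vol}_M(S)$ count the pairs consisting of an instance and one of its nodes in $S$. Then

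$$\phi_M(S)=\frac{\mathrm{cut}_M(S)}{\min\{\mathrm{vol}_M(S),\mathrm{vol}_M(\bar S)\}}.$$

Nodes that lie in no instance affect none of these quantities, so we discard them.

**The weighted graph.** For $i\ne j$, let $W_{ij}$ be the number of instances containing $i$ and $j$, and let $W_{ii}=0$. Put $d=W\mathbf 1\ge\mathbf 1$, $D=\mathrm{diag}(d)$, $L=D-W$, and $W(A,B)=\sum_{i\in A,j\in B}W_{ij}$. Symbols without the subscript $M$ refer to this graph: $\mathrm{vol}(S)=d(S)$, $\mathrm{cut}(S)=W(S,\bar S)$, and $\phi(S)=\mathrm{cut}(S)/\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}$.

An instance with $j$ nodes in $S$ adds $j(k-1)$ to $\mathrm{vol}(S)$ and $j(k-j)$ to $\mathrm{cut}(S)$. Hence

$$\mathrm{vol}(S)=(k-1)\,\mathrm{vol}_M(S),\qquad \phi_M(S)\le\phi(S)\le\frac{\lfloor k^2/4\rfloor}{k-1}\,\phi_M(S).\tag{1}$$

For $k=3$ this is the identity $\phi=\phi_M$ of Benson et al. [4].

**Mixing time.** Primes denote quantities of the weighted subgraph induced by a set $T$, so $W'$ is its weight matrix and $d'=W'\mathbf 1$. Let $P=(I+D'^{-1}W')/2$ be the lazy random walk on this subgraph, and let $\Pi_{ij}=d'_j/d'(T)$. The mixing time $\tau$ is the least $t\ge1$ with $P^t\ge\Pi/2$, and $\eta=1/\tau$.

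We can write $P^\tau=(\Pi+R)/2$, where $R$ is stochastic and $R\Pi=\Pi R=\Pi$. Then $P^{4\tau}=(15\Pi+R^4)/16$, and so

$$P^t\ge\tfrac{15}{16}\Pi\qquad\text{for all }t\ge4\tau.\tag{2}$$

Our result also covers the other usual conventions. The time $\tau$ is at most the relative pointwise mixing time, and at most four times the total variation mixing time [10]. The proof works equally for the non-lazy walk.

## 3 RELATED WORK

Spielman and Teng [15] analyzed local clustering with the curve of Lovász and Simonovits [13], and found good seeds by averaging over the target. Andersen et al. [3] carried this method over to PageRank. Andersen and Chung [2] simplified the square-root bound by locating a sharp drop in the sorted vector. Kwok, Lau, and Lee [8] give a concise version of that approach and connect it to the work of Lovász and Kannan [12]. These simplifications do not address the term $\phi/\sqrt\eta$. Recent faster algorithms [5, 11] reuse the analyses of [2, 3].

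The closest work is that of Zhu et al. [18], who discovered the bound $\phi/\sqrt\eta$. Proposition 4.6 keeps their plan: bound the leaked mass, compare with PageRank on the induced subgraph, and sweep at thresholds of order $1/\mathrm{vol}(T)$.

Our tools are classical. Clipping, integrating over thresholds, and applying Cauchy–Schwarz is familiar from Cheeger inequalities [9], and related sweep arguments apply to flow diffusions [6]. Bounding the drop of a potential on each scale of volume, as in Lemma 4.3, appears in [1, 8, 12]. Our contribution is to put these tools in a form that serves both bounds. In particular, we subtract the minimum entry of the PageRank potential and control what remains by the maximum principle.

The neighborhood theorem of [17] generalizes a result of Gleich and Seshadhri [7]. Section 4.2 groups wedges by their outer node, which is the idea behind the closure coefficient of Yin, Benson, and Leskovec [16]. We claim no novelty for that section.

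## 4 MOTIF CONDUCTANCE GUARANTEES

We first prove the guarantee for MAPPR and then turn to neighborhoods.

### 4.1 Cluster quality of MAPPR

**Background on the push method.** The algorithm takes a seed $u$, a parameter $\alpha\in(0,1)$, and a tolerance $\varepsilon$. Write $\beta=1-\alpha$. It starts from $\tilde p=0$ and $r=e_u$. While some node $v$ has $r_v\ge\varepsilon d_v$, it removes $\rho=r_v-\varepsilon d_v/2$ from $r_v$, adds $\beta\rho$ to $\tilde p_v$, and adds $\alpha\rho W_{vj}/d_v$ to each $r_j$. Finally, it sorts the nodes by $D^{-1}\tilde p$ and returns the prefix of least motif conductance.

Define

$$x=D^{-1}\tilde p/\beta,\qquad \mu=\tilde p+r,\qquad H=D-\alpha W=\beta D+\alpha L.$$

A push adds $(\rho/d_v)e_v$ to $x$ and subtracts $(\rho/d_v)He_v$ from $r$. Therefore

$$Hx=e_u-r,\qquad\text{or equivalently}\qquad \alpha Lx=e_u-\mu.\tag{3}$$

Since $\mathbf 1^TL=0$, the nonnegative vector $\mu$ has total mass 1. Each push adds at least $\beta\varepsilon/2$ to $\tilde p(V)$, so the algorithm stops. A node that has been pushed keeps $r_v\ge\varepsilon d_v/2$, so at termination

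$$x\ge0,\qquad 0\le r\le\varepsilon d,\qquad \mathrm{vol}(\{i:x_i>0\})\le2/\varepsilon.\tag{4}$$

**Theory.** Fix a target set $T$, and write $\nu=\mathrm{vol}(T)$, $\kappa=\mathrm{cut}(T)$, and $\phi=\phi(T)$.

**Theorem 4.1.** *Let $T\subsetneq V$ have inverse mixing time $\eta$, and let $0<1-\alpha\le\eta/100$. There is a set $T^g\subseteq T$ with $\mathrm{vol}_M(T^g)\ge\mathrm{vol}_M(T)/2$ such that, for every seed $u\in T^g$ and every $\varepsilon\in[\frac1{10\nu},\frac4{5\nu}]$, MAPPR returns a set $S$ with*

$$\phi_M(S)=O\!\left(\sqrt{\log\nu}\,\cdot\min\left\{\sqrt{\phi_M(T)},\ \frac{\phi_M(T)}{\sqrt{1-\alpha}}\right\}\right).$$

*The implied constant depends only on $k$.*

Taking $1-\alpha=\Theta(\eta)$ gives [17, Theorem 4.3]. That theorem is derived for three-node motifs and uses $\varepsilon\in[\frac1{10\mathrm{vol}_M(T)},\frac1{5\mathrm{vol}_M(T)}]$. By (1), our interval contains this one for all $k\le5$. For larger motifs, Theorem 4.1 gives the same guarantee with the tolerance scaled by the weighted volume.

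For each seed $u\in T$, fix the tolerance, push order, and tie-breaking that give the worst output. This is possible because there are finitely many outputs. Let $\psi_u$ be the motif conductance of that output. We write $x^u$ and $\mu^u$ when the seed needs to be shown. The sweep examines every nonempty proper level set $S_t=\{i:x_i>t\}$, so (1) gives $\psi_u\le\phi(S_t)$.

Our first lemma finds a small cut between any two thresholds.

**Lemma 4.2.** *Let $a<b$, $A=\{i:x_i>a\}$, and $B=\{i:x_i<b\}$. Then some $t\in(a,b)$ satisfies*

$$\alpha(b-a)\,\mathrm{cut}(S_t)^2\le W(A,B)\,\mu(B).$$

*Proof.* Let $y_i=\min\{\max\{x_i,a\},b\}$. Clipping preserves order and does not increase differences, so (3) gives

$$\alpha\sum_{i<j}W_{ij}(y_i-y_j)^2\le\alpha\,y^TLx=y_u-y^T\mu\le\sum_i(b-y_i)\mu_i\le(b-a)\mu(B).$$

A pair with $y_i>y_j$ has $i\in A$ and $j\in B$. Choose $t\in(a,b)$ to minimize $\mathrm{cut}(S_t)$. By Cauchy–Schwarz,

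$$(b-a)\,\mathrm{cut}(S_t)\le\int_a^b\mathrm{cut}(S_\theta)\,d\theta=\sum_{i<j}W_{ij}|y_i-y_j|\le\sqrt{W(A,B)\,(b-a)\,\mu(B)/\alpha}.\qquad\square$$

Applying this once per scale of volume shows that $x$ is nearly constant unless the sweep finds a good cut.

**Lemma 4.3.** *The vector $f=x-(\min x)\mathbf 1$ satisfies $\alpha\psi_u^2\,d^Tf\le24\log_2(40\nu)$.*

*Proof.* We have $d^Tf=\int\mathrm{vol}(S_t)\,dt$, where $t$ ranges over $[\min x,\max x)$. On this range, $s(t)=\min\{\mathrm{vol}(S_t),\mathrm{vol}(\bar S_t)\}$ lies in $[1,20\nu]$ by (4). Split the range according to which side is smaller and the value of $\lfloor\log_2s(t)\rfloor$. Since $\mathrm{vol}(S_t)$ is monotone, this gives at most $2\log_2(40\nu)$ intervals $[a,b)$.

Fix one interval. Let $A$, $B$, and $t$ be as in Lemma 4.2, and let $m=\min\{\mathrm{vol}(A),\mathrm{vol}(B)\}$. The sets $A$ and $\bar B$ are the first and last level sets of the interval, so $W(A,B)\le m\le2s(t)$.

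We also have $\mathrm{vol}(A)\mu(B)\le3m$. If $m=\mathrm{vol}(A)$, this holds because $\mu(B)\le1$. Otherwise, note that $B$ holds the smallest entries of $D^{-1}\tilde p$, so $\mu(B)\le(1/\mathrm{vol}(V)+\varepsilon)\,\mathrm{vol}(B)$, and use $\mathrm{vol}(A)\le\min\{\mathrm{vol}(V),2/\varepsilon\}$.

Multiplying the inequality of Lemma 4.2 by $\mathrm{vol}(A)$ now gives

$$\alpha(b-a)\,\mathrm{vol}(A)\,\psi_u^2\,s(t)^2\le3m^2\le12\,s(t)^2.$$

The interval contributes at most $(b-a)\mathrm{vol}(A)$ to $d^Tf$, and hence at most 12 to $\alpha\psi_u^2\,d^Tf$. $\square$

Next we bound the mass that leaves $T$. For $i\in T$, let $o_i=d_i-d'_i$ be the weight from $i$ to $\bar T$, so that $o(T)=\kappa$. Define $\mathrm{leak}(f)=\sum_{i\in T}o_if_i$. Summing (3) over $\bar T$ shows that, for every constant $c\le\min x$,

$$\mu(\bar T)=\alpha\sum_{i\in T,\,j\in\bar T}W_{ij}(x_i-x_j)\le\mathrm{leak}(x-c\mathbf 1).\tag{5}$$

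We will use this once with $c=\min x$ and once with $c=0$. The next lemma handles both choices.

**Lemma 4.4.** *Let $U\subseteq T$ and $K>0$. Suppose that each $u\in U$ has a vector $f^u\ge0$ with $d^Tf^u\le K$ and $e_u-2d/\nu\le Hf^u\le e_u$. Then $\sum_{u\in U}d_u\,\mathrm{leak}(f^u)\le3K\kappa$.*

*Proof.* It suffices to show that every entry of $F=\sum_{u\in U}d_uf^u$ is at most $3K$. We have $d^TF\le\nu K$ and $HF\le\sum_{u\in U}d_ue_u\le d$. Let $F_i$ be the largest entry, and assume it is positive. Then $(HF)_i\ge\beta d_iF_i>0$, which forces $i\in U$. Since $H$ is symmetric,

$$F_i=F^Te_i\le F^THf^i+2\,d^TF/\nu\le d^Tf^i+2K\le3K.\qquad\square$$

The first term of the guarantee does not use the mixing time.

**Proposition 4.5.** *The seeds $u\in T$ with $\psi_u=O(\sqrt{(\beta+\phi)\log\nu})$ have volume at least $\nu/2$.*

*Proof.* Put $f^u=x^u-(\min x^u)\mathbf 1$, $K=1/(10\beta+120\phi)$, and $U=\{u\in T:d^Tf^u\le K\}$. By Lemma 4.3, every seed in $T\setminus U$ satisfies the bound. It remains to show that $\mathrm{vol}(U)\le\nu/2$.

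Let $u\in U$ and $c=\min x^u$. Since $\tilde p(V)\le1$, we have $\beta c\le1/\mathrm{vol}(V)\le1/\nu$. Thus $Hf^u=e_u-r-\beta c\,d$ meets the hypothesis of Lemma 4.4.

Now write $\mu^u=\beta c\,d+\sigma$, where $\sigma=\beta Df^u+r\ge0$. We have $\sigma(T)\le\beta K+\varepsilon\nu\le9/10$. The rest of $\mu^u$, of mass at least $1/10$, consists of a multiple of $d$ and a vector supported on $\bar T$. Hence $\mu^u(\bar T)\ge\mathrm{vol}(\bar T)/(10\,\mathrm{vol}(V))$.

Multiply this inequality by $d_u$, sum over $U$, and apply (5) and Lemma 4.4. The result is

$$\mathrm{vol}(U)\le30K\kappa\,\frac{\mathrm{vol}(V)}{\mathrm{vol}(\bar T)}=30K\nu\left(\frac\kappa\nu+\frac\kappa{\mathrm{vol}(\bar T)}\right)\le60K\phi\nu\le\frac\nu2.\qquad\square$$

For the second term, we show that a whole band of level sets is close to $T$, and apply Lemma 4.2 to that band.

**Proposition 4.6.** *If $500\phi\le\beta\le\eta/100$, then the seeds $u\in T$ with $\psi_u=O(\phi/\sqrt\beta)$ have volume at least $\nu/2$.*

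*Proof.* Let $\Delta=\kappa/\beta$. Lemma 4.4 applies with $U=T$, $f^u=x^u$, and $K=1/\beta$. By Markov's inequality, the seeds with $\mathrm{leak}(x^u)\le6\Delta/\nu$ have volume at least $\nu/2$. Fix such a seed, and set

$$a=\frac1{30\beta\nu},\qquad A=\{i:x_i>a\},\qquad B=\{i:x_i<2a\}.$$

By (5), $\beta a\,\mathrm{vol}(A\setminus T)\le\mu(\bar T)\le6\Delta/\nu$, so

$$\mathrm{vol}(A\setminus T)\le180\Delta.\tag{6}$$

To bound $\mathrm{vol}(B\cap T)$, let $H'=D'-\alpha W'$ and $g_i=o_i(x_i+\varepsilon)$. Restricting (3) to $T$ and using (4) gives

$$H'x|_T\ge e_u-\varepsilon d'-g.\tag{7}$$

With $\lambda=2\alpha/(1+\alpha)\ge\alpha$, we have $H'=(1+\alpha)D'(I-\lambda P)$, and hence

$$\beta H'^{-1}=(1-\lambda)\sum_{t\ge0}\lambda^tP^tD'^{-1}.$$

(For the non-lazy walk, this expansion holds with $\lambda=\alpha$.) By (2), every entry of $\beta H'^{-1}$ is at least $\frac{15}{16}(1-4\beta\tau)/\nu\ge\frac9{10\nu}$. Also $H'\mathbf 1=\beta d'$. Applying the nonnegative matrix $H'^{-1}$ to (7) therefore yields

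$$x_i\ge\frac9{10\beta\nu}-\frac\varepsilon\beta-z_i\ge3a-z_i\quad\text{for } i\in T,\qquad\text{where }z=H'^{-1}g\ge0.$$

So $z_i>a$ on $B\cap T$. Since $H'$ is symmetric,

$$\beta a\,d'(B\cap T)\le\beta\,d'^Tz=g(T)=\mathrm{leak}(x)+\varepsilon\kappa\le7\Delta/\nu.$$

It follows that

$$\mathrm{vol}(B\cap T)\le d'(B\cap T)+\kappa\le211\Delta.\tag{8}$$

Inequalities (6) and (8) bound both factors in Lemma 4.2:

$$W(A,B)\le\mathrm{vol}(A\setminus T)+\mathrm{vol}(B\cap T)+\kappa=O(\Delta),$$

$$\mu(B)\le\mu(\bar T)+(2\beta a+\varepsilon)\,\mathrm{vol}(B\cap T)=O(\Delta/\nu).$$

Thus some $t\in(a,2a)$ has $\mathrm{cut}(S_t)^2=O(\Delta^2/(a\nu))=O(\kappa^2/\beta)$.

Finally, $S_t\setminus T\subseteq A\setminus T$ and $T\setminus S_t\subseteq B\cap T$. Since $\beta\ge500\phi$, we have $211\Delta\le\frac12\min\{\nu,\mathrm{vol}(\bar T)\}$. So $S_t$ and $\bar S_t$ both have volume at least $\frac12\min\{\nu,\mathrm{vol}(\bar T)\}$, and $\psi_u\le\phi(S_t)=O(\phi/\sqrt\beta)$. $\square$

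*Proof of Theorem 4.1.* If $\beta\ge500\phi$, then $\phi/\sqrt\beta\le\sqrt\phi$, and we take $T^g$ from Proposition 4.6. Otherwise $\beta+\phi=O(\phi)$ and $\sqrt\phi=O(\phi/\sqrt\beta)$, and we take $T^g$ from Proposition 4.5. In either case, (1) converts the bounds on $\mathrm{vol}(T^g)$ and $\psi_u$ into the stated motif quantities. $\square$

### 4.2 Neighborhoods with small motif conductance

**Background on higher-order clustering.** Let $G$ be undirected, and let the motif be the $\ell$-clique $K_\ell$. An *$\ell$-wedge* is a triple $(Q,v,u)$, where $Q$ is an $\ell$-clique, $v\in Q$, and $u\notin Q$ is adjacent to $v$. We call $u$ its *head*. The wedge is *closed* if $Q\cup\{u\}$ is a clique, and *open* otherwise. The clustering coefficient $C_\ell$ is the fraction of $\ell$-wedges that are closed. Let $N(u)$ consist of $u$ and its neighbors.

**Theorem 4.7.** *Suppose that $\mathrm{vol}_{K_\ell}(N(u))\le\mathrm{vol}_{K_\ell}(V)/2$ for all $u$. Then some node $u$ satisfies*

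$$\phi_{K_\ell}(N(u))\le1-C_\ell\le\frac{1-C_\ell}{1-C_\ell+[C_\ell/(1+\sqrt{1-C_\ell})]^2}\le\min\{2(1-C_\ell),1\}.$$

*Proof.* By averaging, some node $u$ heads $w>0$ wedges, of which at most $(1-C_\ell)w$ are open. Each of these $w$ wedges gives a different pair $(Q,v)$ with $v\in Q\cap N(u)$, so $\mathrm{vol}_{K_\ell}(N(u))\ge w$. A clique cut by $N(u)$ cannot contain $u$, so it contains both a neighbor and a non-neighbor of $u$. It therefore belongs to an open wedge with head $u$. Hence $\mathrm{cut}_{K_\ell}(N(u))\le(1-C_\ell)w$, which gives the first inequality. For the other two, put $s=\sqrt{1-C_\ell}$. The denominator equals $s^2+(1-s)^2$, which lies between $\max\{1/2,s^2\}$ and 1. $\square$

## 5 DISCUSSION

The guarantee for MAPPR needs only the invariant (3) and the stopping conditions (4). It therefore holds for any solver whose output has these properties. The mixing time enters once, through the entrywise lower bound on $H'^{-1}$. The logarithm also enters once, as the number of volume scales in Lemma 4.3, and it is absent in the well-connected case of Proposition 4.6. We have not optimized the constants. It would be interesting to know whether Lemma 4.4, which uses the symmetry of $H$, has an analogue for nonlinear diffusions on hypergraphs.
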